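\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Risk}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{ON THE EXACT CONVERGENCE EXPONENT OF ADAPTIVE VALUE FUNCTION APPROXIMATION: THE ROLE OF BRANCHING AND DISCOUNTING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the optimal value function of a discounted Markov decision process can be learned from a simulator when its Besov regularity is the only structural assumption. With $K$ actions and discount factor $\gamma$, put $\beta=\log K/\log(1/\gamma)$. For Besov classes of continuous functions, the minimax exponent of the $L_q$ error equals that of ordinary regression with the error measured in $L_{\max\{q,\beta\}}$. This holds for deterministic and for stochastic systems, and the same law governs policy learning. The exponent is attained in almost linear time by a multiscale algorithm that refines cells according to their influence. In particular, for deterministic systems with $s$ derivatives in $L_2([0,1]^d)$, the tree approximation exponent $s/d$ is attainable from data if and only if $s>d/2$ and $K\gamma^2\le1$. Sample points fixed in advance are polynomially worse. For mixed smoothness and long horizons they suffer from the curse of dimensionality, whereas the adaptive exponent does not depend on the dimension.
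\end{abstract}

\section{Introduction}
Reinforcement learning in a continuous state space relies on function approximation \cite{SB}. A value-based method represents the optimal value function by finitely many parameters, fits them through the Bellman equation, and acts greedily. The basic quantitative question is how fast the error decreases with the number of observed transitions.

For a fixed basis and a fixed policy, convergence of temporal difference learning is classical \cite{TVR}. Optimal value functions, however, tend to be smooth in some regions and rough in others. This has motivated variable resolution grids \cite{MM}, adaptive tile coding \cite{WTS} and adaptive sparse grids \cite{BS}. Li and Zhu \cite{LZ} connected such schemes with wavelet tree approximation \cite{CDDD} and obtained the $L_2$ rate $N^{-s/d}$ for a tree with $N$ cells and a value function of Besov regularity $s$. That estimate describes how well a \emph{known} function can be compressed. It leaves open whether an algorithm that sees only rewards and transitions can converge at this rate.

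Existing statistical guarantees approach this question under further hypotheses. Analyses of fitted value iteration, including those in Besov spaces, ask that the Bellman operator preserve the function class and that the data cover the distributions induced by policies \cite{M07,MS,NT}. The closure assumption can be dropped under a stronger form of coverage \cite{XJ}. Minimax rates are known for Lipschitz problems, where the regularity is the same everywhere \cite{SXX,ZL}. At the other extreme, tree search needs no regularity and makes no use of it \cite{KMN,HM}.

In this paper, we find the exact exponent with no assumption of closure, coverage or smoothness of the dynamics. It depends on the decision problem through the single number
\[
\beta=\frac{\log K}{\log(1/\gamma)},
\]
where $K$ is the number of actions and $\gamma$ is the discount factor. Suppose that the value function has $s>d/p$ derivatives in $L_p([0,1]^d)$. We prove that the best possible $L_q$ error after $n$ simulator calls is $n^{-\alpha+o(1)}$, where
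\begin{equation}\label{intro}
\alpha=\frac{s-d/p+d/w}{d+\kappa(s-d/p)},\qquad w=\max\Big\{q,\ \beta,\ p\Big(1+\frac{\kappa s}{d}\Big)\Big\}.
\end{equation}
Here $\kappa=0$ for deterministic systems and $\kappa=2$ for stochastic ones. If $\beta$ is deleted from the maximum, \eqref{intro} is the classical exponent for recovering a function from exact or noisy values \cite{NoT,DJKP}. Thus the whole effect of the Bellman equation on the exponent is to replace $L_q$ by $L_{\max\{q,\beta\}}$. We also obtain the exponents for learning a policy, for classes of mixed smoothness, and for deterministic systems with $s\le d/p$ and $q\le p$. Finally, we show that adaptive sampling is necessary for these rates.

Section 2 fixes the model and the function classes. Section 3 presents the algorithm and its convergence rate. Section 4 proves optimality and treats rough value functions and fixed sample points. Section 5 relates the results to earlier work, and Section 6 concludes.

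\section{Preliminaries}
We first describe the learning problem and then the multiscale decomposition used to solve it. Constants $c,C$ may change from line to line. They may depend on $K$, $\gamma$, the function class and the exponents of the norms, but never on $n$ or on the particular process.

\subsection{Markov Decision Process}
We consider a Markov decision process (MDP) with state space $S=[0,1]^d$, with $K\ge2$ actions and with discount factor $\gamma\in(0,1)$. Taking action $a$ at $x$ produces a reward in $[-1,1]$ with mean $r(x,a)$ and a next state with law $P_a(x,\cdot)$. These data are only assumed to be measurable. Put $H=1/(1-\gamma)$ and
\[
\T_aU=r(\cdot,a)+\gamma P_aU,\qquad \T U=\max_a\T_aU,\qquad \bar P=\frac1K\sum_aP_a .
\]
The optimal value function $V^*$ is the unique bounded fixed point of $\T$, and $Q^*(\cdot,a)=\T_aV^*$. Both are bounded by $H$. We write $V^\pi$ for the value of a policy $\pi$. The kernel $\bar P$ describes one uniformly random action. Note that $K\gamma^w<1$ exactly when $w>\beta$.

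\subsection{Value Function Approximation}
A \emph{call} to the simulator at $(x,a)$ returns an independent sample of the reward and the next state. An algorithm may be randomized and may choose each call after seeing the earlier answers. We treat two models together: $\kappa=0$ refers to MDPs with deterministic rewards and transitions, and $\kappa=2$ to all MDPs.

For a function class $\B$ we study the minimax errors
\begin{align*}
\Risk_n^{q}&=\inf\ \sup_{V^*\in\B}\ \E\|\hat V-V^*\|_{L_q(S)},\qquad 1\le q<\infty,\\
\Risk_n^{\rm pol}&=\inf\ \sup_{Q^*(\cdot,a)\in\B\ \forall a}\ \E\int_S(V^*-V^{\hat\pi})\,dx,\\
\Risk_n^{\rm pt}&=\sup_{x\in S}\ \inf\ \sup_{V^*\in\B}\ \E|\hat v-V^*(x)| .
\end{align*}
Each infimum is over algorithms making at most $n$ calls, and the supremum after it is over MDPs with the stated property. The outputs are a function $\hat V$, a stationary policy $\hat\pi$ and a number $\hat v$. They have no further access to the simulator.

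\subsection{Multiresolution Analysis}
To cover isotropic and mixed smoothness at once, split the coordinates into $b$ blocks of size $d_0$, so that $d=bd_0$. Fix $s>0$, $1\le p<\infty$ and an integer $k>s$, and put
\[
\rho=\frac{s}{d_0},\qquad \sigma=\rho-\frac1p .
\]
A \emph{level} is a vector $j=(j_1,\dots,j_b)$ of nonnegative integers, and $|j|=\sum_i j_i$. Let $\D_j$ be the partition of $S$ into products of dyadic cubes with sides $2^{-j_1},\dots,2^{-j_b}$. It has $N_j=2^{d_0|j|}$ cells $I$, each of volume $|I|=1/N_j$.

Take a compactly supported orthonormal wavelet system of class $C^k$ on $\R^{d_0}$. Let $\Psi_i$ consist of its functions $\psi^e(2^ix-l)$ at scale $2^{-i}$, with the scaling functions included in $\Psi_0$. For a level $j$, let $\Psi_j$ be the set of tensor products of members of $\Psi_{j_1},\dots,\Psi_{j_b}$.

\begin{definition}
The class $\B$ consists of the restrictions to $S$ of the series
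\[
f=\sum_j\sum_{\psi\in\Psi_j}c_\psi\psi\qquad\text{with}\qquad\Big(\sum_{\psi\in\Psi_j}|c_\psi|^p\Big)^{1/p}\le N_j^{-\sigma}\quad\text{for all }j .
\]
If $\sigma>0$, the series converges uniformly and equality is required everywhere. If $\sigma\le0$, it converges in $L_p$ and equality is required almost everywhere.
\end{definition}

For $b=1$, this is a ball in the Besov space $B^s_\infty(L_p(S))$, and $\rho=s/d$. For $b=d$, it is a ball of dominating mixed smoothness, the natural class for sparse grids, and $\rho=s$.

Fix $\phi\in C_c^\infty((0,1)^{d_0})$ with $\phi\ge0$ and $\max\phi=1$. Let $\phi_I$ be its rescaled copy on a dyadic cube $I\subset[0,1]^{d_0}$. We use two standard facts.
\begin{itemize}
\item[(F1)] There is $c_0\in(0,1/2]$ with the following property. A finite sum $\sum_Ia_I\phi_I$, viewed as a function of any one block, belongs to $\B$ if $(\sum_{|I|=1/N}|a_I|^p)^{1/p}\le c_0N^{-\sigma}$ for every $N$. Sufficiently small constant functions also belong to $\B$.
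\item[(F2)] If $b=1$, every $f\in\B$ is within $CN_j^{-\rho}$ in $L_p$ of a piecewise polynomial of degree less than $k$ on $\D_j$.
\end{itemize}
For $b=1$, (F1) is the estimate for smooth atoms \cite{FJ}. For $b>1$, multiply by smooth cutoffs in the other blocks and note that the wavelet coefficients factor. Fact (F2) is the Jackson estimate \cite{DV}.

Our algorithm works with point values, so we use an interpolatory decomposition. On $[0,1]^{d_0}$, let $\Pi_i$ be piecewise polynomial interpolation on the dyadic cubes of side $2^{-i}$. It has degree less than $k$ in each variable and uses rescaled copies of a fixed interior tensor grid. Put $\Pi_{-1}=0$. For $I\in\D_j$, define the detail
\[
A_I(f)=\mathbf 1_I\cdot\bigotimes_{i=1}^b(\Pi_{j_i}-\Pi_{j_i-1})f .
\]
This is a polynomial on $I$. It depends linearly on the values of $f$ on a set $X_I$ of at most $2^bk^d$ \emph{nodes}. For a polynomial on $I$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients after $I$ is rescaled to the unit cube. There is a constant $C_0$ such that
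\begin{equation}\label{local}
\|A_I(f)\|_{L_\infty}\le\|A_I(f)\|\le C_0\max_{y\in X_I}|f(y)| .
\end{equation}

\begin{lemma}\label{decay}
If $\sigma>0$ and $f\in\B$, then $(\sum_{I\in\D_j}\|A_I(f)\|^p)^{1/p}\le CN_j^{-\sigma}$ for all $j$, and $f=\sum_j\sum_{I\in\D_j}A_I(f)$ uniformly.
\end{lemma}
\begin{proof}
First let $b=1$. Consider the matrix with entries $\|A_I(\psi)\|$, with rows $I\in\D_j$ and columns $\psi\in\Psi_i$. Every row has $O(1)$ nonzero entries, because a node lies in $O(1)$ supports. If $i\ge j$, the entries are $O(1)$ and every column has $O(1)$ nonzero entries. If $i<j$, then $A_I$ annihilates polynomials of degree less than $k$. Taylor's theorem then bounds the entries by $C2^{-(j-i)k}$, and every column has $O(2^{(j-i)d_0})$ nonzero entries. By H\"older's inequality, the norm of the matrix on $\ell_p$ is at most $C2^{-(j-i)_+(k-d_0/p)}$. Since $k>s>d_0/p$,
\[
\Big(\sum_{I\in\D_j}\|A_I(f)\|^p\Big)^{1/p}\le C\sum_{i\ge0}2^{-(j-i)_+(k-d_0/p)}\,2^{-i(s-d_0/p)}\le C2^{-j(s-d_0/p)} .
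\]
For general $b$, the matrix is a Kronecker product of such matrices. The entry bounds, the row and column counts, and the last sum all factor over the blocks. This proves the estimate, and hence the absolute and uniform convergence of the series. Its partial sums over $j\in\{0,\dots,i\}^b$ equal $\Pi_i^{\otimes b}f$, and these converge to the continuous function $f$.
\end{proof}

\section{Influence-Weighted Multiscale Approximation}
A small Lebesgue error on a cell does not make the cell harmless, since the dynamics may send a large part of the state space into it. We therefore approximate each function with respect to the distribution of the states at which it will be used. The resulting method is called influence-weighted multiscale approximation (IMSA).

Throughout this section $\sigma>0$, and $n$ is a large size parameter. We put
\[
J=\lceil(\log n)^2\rceil,\qquad m=\lceil\sqrt{\log n}\,\rceil,\qquad \alpha(w)=\frac{\sigma+1/w}{1+\kappa\sigma},\qquad w_0=p(1+\kappa\rho).
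\]
The function $\alpha$ is decreasing, and $\alpha(w_0)=\rho/(1+\kappa\rho)$.

\subsection{Tree Approximation}
Let $\nu$ be a probability measure on $S$ from which we can sample. It may be singular.

\begin{definition}
Draw $x_1,\dots,x_n$ independently from $\nu$, and give each cell the weight $\omega_I=|I|+n^{-1}\#\{i:x_i\in I\}$. The \emph{influence tree} is
\[
\Tr=\{I\in\D_j:\ |j|\le J,\ \omega_I\ge1/n\}.
\]
The \emph{node measure} $\nu^\sharp$ selects $I\in\Tr$ with probability proportional to $\omega_I$ and then a uniform node in $X_I$. The \emph{tolerance} of a cell is $\delta_I=(n\omega_I)^{-1/2}$ if $\kappa=2$, and $\delta_I=0$ if $\kappa=0$.
\end{definition}

The set $\Tr$ contains all ancestors of its cells. The weights on each level sum to $2$, so
\begin{equation}\label{size}
\sum_{I\in\Tr}\omega_I\le2(J+1)^b,\qquad \#\Tr\le2n(J+1)^b .
\end{equation}
Call the sample \emph{regular} if $\nu(I)\le J\max\{\omega_I,1/n\}$ for all cells with $|j|\le J$. A violation requires a cell with $\nu(I)>J/n$ that receives fewer than $n\nu(I)/2$ points. Each level has at most $n$ cells with $\nu(I)>J/n$. By the Chernoff bound, the sample is therefore regular except with probability $n(J+1)^be^{-J/8}$.

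Given data $g_I:X_I\to\R$ for $I\in\Tr$, let $\mathcal R(g)$ be the function
\begin{equation}\label{rec}
\sum_{I\in\Tr}A_I(g_I)\,\mathbf 1\{\|A_I(g_I)\|>2C_0\delta_I\},
\end{equation}
truncated to $[-H,H]$. The next lemma shows that this reconstruction is accurate for every $\nu$, and that it tolerates an additional error $e$ with no regularity at all.

\begin{lemma}\label{stable}
Let $f\in\B$ with $|f|\le H$, let $w_0\le w<\infty$, and let the sample be regular. Suppose that $|g_I(y)-f(y)|\le\delta_I+e(y)$ for all $I\in\Tr$ and $y\in X_I$, where $e\ge0$. Then
\[
\|\mathcal R(g)-f\|_{L_w(\nu)}\le CJ^{2b+1}\big(n^{-\alpha(w)}+\|e\|_{L_w(\nu^\sharp)}\big),
\]
with $C$ independent of $\nu$.
\end{lemma}
\begin{proof}
Truncation cannot increase the error, so we compare \eqref{rec} with the expansion in Lemma~\ref{decay}. Write $\theta_I=\|A_I(f)\|$, $\tau_I=C_0\delta_I$ and $\eta_I=C_0\max_{X_I}e$. For $I\in\Tr$, \eqref{local} gives $\|A_I(g_I)-A_I(f)\|\le\tau_I+\eta_I$.

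If the term of $I$ is kept, then $\tau_I<\theta_I+\eta_I$, and its error is at most $\tau_I+\eta_I$. If it is discarded, its error is $\theta_I\le3\tau_I+\eta_I$. In both cases the error is at most $3\min\{\theta_I,\tau_I\}+2\eta_I$. For $I\notin\Tr$ the error is $\theta_I$.

The cells of a level are disjoint. By regularity and \eqref{size}, a level with $|j|\le J$ thus contributes at most
\begin{equation}\label{level}
J^{1/w}\big(3B_j+CJ^{b/w}\|e\|_{L_w(\nu^\sharp)}\big)
\end{equation}
to the $L_w(\nu)$ error, where
\[
B_j^w=\sum_{I\in\D_j\cap\Tr}\omega_I\min\{\theta_I,\tau_I\}^w+\frac1n\sum_{I\in\D_j\setminus\Tr}\theta_I^w .
\]
We claim that $B_j\le Cn^{-\alpha(w)}$.

Let $\kappa=0$. The first sum vanishes, and the second is empty unless $N_j>n$. Since $w\ge p$, Lemma~\ref{decay} gives $B_j^w\le Cn^{-1-\sigma w}$, as claimed.

Let $\kappa=2$. We have $\omega_I\delta_I^2=1/n$ for every cell. For $I\notin\Tr$ we also have $\delta_I>1$ and $\theta_I\le C$. Hence every term of $B_j^w$ is at most $Cn^{-1}\min\{\theta_I,\delta_I\}^{w-2}$. Moreover $\delta_I\le(N_j/n)^{1/2}$, and $w\ge w_0$ means that $w-2-p\ge2p\sigma$. Lemma~\ref{decay} now gives
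\[
nB_j^w\le CN_j^{-p\sigma}\min\big\{N_j^{-\sigma},(N_j/n)^{1/2}\big\}^{w-2-p}.
\]
The two entries of the minimum agree at $N_*=n^{1/(1+2\sigma)}$. As a function of $N_j$, the right side is nondecreasing below $N_*$ and decreasing above it. Therefore
\[
B_j^w\le Cn^{-1}N_*^{-\sigma(w-2)}=CN_*^{-1-\sigma w},
\]
which proves the claim.

It remains to sum \eqref{level} over at most $(J+1)^b$ levels. The levels with $|j|>J$ contribute at most $C\sum_{|j|>J}N_j^{-\sigma}\le C2^{-\sigma J/2}$, which decays faster than any power of $n$.
\end{proof}

\subsection{Influence-Weighted Multiscale Approximation Algorithm}
IMSA makes two passes. The forward pass builds a sequence of trees, each adapted to the states reached by $m$ random actions from the nodes of the preceding tree. The backward pass fills the trees with values obtained by $m$ steps of lookahead.

\begin{algorithm}[ht]
\caption{IMSA: size parameter $n$, target measure $\nu$}
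\begin{algorithmic}[1]
\State $\nu_0\leftarrow\nu$
\For{$l=0,\dots,J-1$}
\State draw $n$ points from $\nu_l$; form the tree $\Tr_l$ and the node measure $\nu_l^\sharp$
\State $\nu_{l+1}\leftarrow\nu_l^\sharp\bar P^m$ \Comment{one draw from $\nu_{l+1}$ costs $m$ calls}
\EndFor
\State $V_J\leftarrow0$
\For{$l=J-1,\dots,0$}
\For{$I\in\Tr_l$ and $y\in X_I$}
\State $g_I(y)\leftarrow$ an estimate of $\T^mV_{l+1}(y)$ with tolerance $\delta_I$
\EndFor
\State $V_l\leftarrow\mathcal R(g)$
\EndFor
\State \Return $V_0$
\end{algorithmic}
\end{algorithm}

In the \emph{action-value variant}, for each action $a$ we reconstruct $Q_l(\cdot,a)$ in the same way from estimates of $\T_a\T^{m-1}V_{l+1}$. We then set $V_l=\max_aQ_l(\cdot,a)$.

For $\kappa=0$, the lookahead is computed exactly with $O(K^m)$ calls. For $\kappa=2$ we use multilevel Monte Carlo \cite{Gi}, as has been done for Bellman equations and nested expectations in \cite{BJKK,SW}. We include a proof of the version that we need.

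\begin{lemma}\label{mlmc}
Let $|U|\le H$ and $0<\delta\le H$. Each of $\T^mU(y)$ and $\T_a\T^{m-1}U(y)$ can be estimated with root mean square error at most $\delta$, using at most
\[
\delta^{-2}\big(C(m+\log(2H/\delta))\big)^{2m}
\]
calls and evaluations of $U$.
\end{lemma}
\begin{proof}
We use recursion on the depth $m$. At depth zero we evaluate $U$. For the recursive step, put $\delta'=\delta/\sqrt K$ and $u_i=2^{-i}H$, and let $L$ be the first index with $u_L\le\delta'/2$. For $i\ge1$, let $Y_i(x)$ be the estimator of $\T^{m-1}U(x)$ with accuracy $u_i$. The estimator $Y_0=0$ has accuracy $u_0$.

For an action $a$ and $x'\sim P_a(y,\cdot)$, the number
\[
r(y,a)+\gamma\sum_{i=1}^L\E[Y_i(x')-Y_{i-1}(x')]
\]
is within $\delta'/2$ of $\T_a\T^{m-1}U(y)$. Estimate its $L+1$ terms by independent sample means, counting the reward as term $0$ and running both estimators of a difference at the same $x'$. A sample of term $i$ has second moment at most $9u_i^2$. With $\lceil36(L+1)u_i^2/\delta'^2\rceil$ samples for term $i$, the total variance is at most $\delta'^2/4$. So each action value has accuracy $\delta'$, and their maximum has accuracy $\delta$.

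Suppose that each $Y_i$ costs at most $\Gamma u_i^{-2}$, where $\Gamma\ge H^2$. Since $u_i>\delta'/4$, the new estimator costs at most $CL^2\Gamma\delta^{-2}$. All accuracies requested in the recursion lie in $[\delta(4\sqrt K)^{-m},H]$, so $L\le C(m+\log(2H/\delta))$ throughout. Starting from $\Gamma=H^2$ gives the bound.
\end{proof}

When $\kappa=2$, IMSA takes $g_I(y)$ to be a median of $J$ independent estimates with accuracy $\delta_I/2$. By the inequalities of Chebyshev and Hoeffding, this median misses its tolerance with probability at most $e^{-J/8}$.

\subsection{Convergence of Influence-Weighted Multiscale Approximation}
The number $\beta$ enters the analysis through the following inequality.

\begin{lemma}\label{contract}
For bounded $U,V$, $w\ge1$ and $t\ge1$, we have pointwise
\[
|\T^tU-\T^tV|^w\le\max_a|\T_a\T^{t-1}U-\T_a\T^{t-1}V|^w\le(K\gamma^w)^t\,\bar P^t|U-V|^w .
\]
\end{lemma}
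\begin{proof}
The first inequality holds because a maximum is $1$-Lipschitz. By Jensen's inequality, $|\T_aU-\T_aV|^w\le\gamma^wP_a|U-V|^w\le K\gamma^w\bar P|U-V|^w$. Induction on $t$ gives the second.
\end{proof}

\begin{theorem}\label{alg}
Apart from drawing $n$ points from $\nu$, IMSA uses $n^{1+o(1)}$ calls and arithmetic operations. If $\sigma>0$ and $V^*\in\B$, then for every $\nu$ and every finite $w$ with $w\ge w_0$ and $w>\beta$,
\[
\E\|V_0-V^*\|_{L_w(\nu)}\le C(\log n)^{4b+2}\,n^{-\alpha(w)},
\]
with $C$ independent of $\nu$. If instead $Q^*(\cdot,a)\in\B$ for all $a$, the action-value variant satisfies the same bound for $\max_a|Q_0(\cdot,a)-Q^*(\cdot,a)|$.
\end{theorem}
\begin{proof}
The forward pass makes at most $Jmn$ calls. For $\kappa=2$, the tolerances on the trees lie in $[(2n)^{-1/2},1]$. By Lemma~\ref{mlmc}, a node of $I$ then costs at most $J(C\log n)^{2m}n\omega_I=n^{1+o(1)}\omega_I$. The same bound holds for $\kappa=0$, because $n\omega_I\ge1$. Summing with \eqref{size} gives $n^{1+o(1)}$. An evaluation of $V_l$ visits one cell per level, so the number of operations has the same order.

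Consider the event that all $J$ samples are regular and all estimates meet their tolerances. The failure bounds given above hold conditionally on the preceding steps. So this event fails with probability at most $CnJ^{b+1}e^{-J/8}$, which decays faster than any power of $n$. Since all errors are at most $2H$, it suffices to work on this event.

Put $\varepsilon_l=\|V_l-V^*\|_{L_w(\nu_l)}$. We apply Lemma~\ref{stable} with $f=V^*$ and $e=|\T^mV_{l+1}-\T^mV^*|$. Since $\nu_{l+1}=\nu_l^\sharp\bar P^m$, Lemma~\ref{contract} gives $\|e\|_{L_w(\nu_l^\sharp)}\le(K^{1/w}\gamma)^m\varepsilon_{l+1}$. Hence
\[
\varepsilon_l\le CJ^{2b+1}n^{-\alpha(w)}+CJ^{2b+1}(K^{1/w}\gamma)^m\,\varepsilon_{l+1}.
\]
We have $K^{1/w}\gamma<1$ and $m\ge\sqrt{\log n}$, so the coefficient of $\varepsilon_{l+1}$ is at most $1/2$ for large $n$. It follows that $\varepsilon_0\le CJ^{2b+1}n^{-\alpha(w)}+2^{-J}H$.

For the variant, let $\varepsilon_l$ be the $L_w(\nu_l)$ norm of $\max_a|Q_l-Q^*|$, with $Q_J=0$. This function dominates $|V_l-V^*|$. Applying Lemma~\ref{stable} to each $Q^*(\cdot,a)$ and summing over $a$ gives the same recursion with an extra factor $K$.
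\end{proof}

IMSA does not use $s$, $p$ or $w$, except through the requirement $k>s$. One algorithm therefore serves all these classes at once.

\begin{theorem}\label{upper}
Let $\sigma>0$. Then
\[
\Risk_n^q\le n^{-\alpha(\max\{q,\beta,w_0\})+o(1)},\qquad \Risk_n^{\rm pol}\le n^{-\alpha(\max\{\beta,w_0\})+o(1)} .
\]
If $\kappa=0$ or $\beta\ge w_0$, then also $\Risk_n^{\rm pt}\le n^{-\alpha(\beta)+o(1)}$.
\end{theorem}
\begin{proof}
A budget of $n$ calls allows a size parameter $n^{1-o(1)}$, so we need not distinguish the two. For the first bound, take $\nu$ to be Lebesgue measure in Theorem~\ref{alg}, and let $w$ decrease to $\max\{q,\beta,w_0\}$.

For the second, let $\mu$ be Lebesgue measure and run the action-value variant with $\nu=J^{-1}\sum_{t<J}\mu\bar P^t$. Let $\hat\pi$ be greedy for $Q_0$, and put $e=\max_a|Q_0-Q^*|$. Then $V^*(x)-Q^*(x,\hat\pi(x))\le2e(x)$. The law of the state $x_t$ under $\hat\pi$, started from $\mu$, is at most $K^t\mu\bar P^t$. For $t<J$ this is at most $JK^t\nu$. Telescoping along the trajectory and using H\"older's inequality, we get
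\[
\int_S(V^*-V^{\hat\pi})\,dx\le2\sum_{t\ge0}\gamma^t\E_{\hat\pi}e(x_t)\le2J^{1/w}\|e\|_{L_w(\nu)}\sum_{t<J}(K^{1/w}\gamma)^t+4H^2\gamma^J .
\]
Now apply Theorem~\ref{alg} and let $w$ decrease to $\max\{\beta,w_0\}$.

For the value at $x$ when $\beta\ge w_0$, take $\nu$ to be the point mass at $x$ and let $w$ decrease to $\beta$. When $\kappa=0$, choose $t$ with $K^t\le n<K^{t+1}$, take $\nu=\bar P^t(x,\cdot)$, and output $\T^tV_0(x)$. The last step costs $O(n)$ calls. For any $w>\max\{\beta,p\}$, Lemma~\ref{contract} and Theorem~\ref{alg} bound the error by $n^{1/w-1/\beta}\,n^{-\sigma-1/w+o(1)}=n^{-\alpha(\beta)+o(1)}$.
\end{proof}

\section{Optimality Results}
We now show that these exponents cannot be improved. The examples are search trees embedded in the state space. Their transitions are deterministic and known to the learner, and their value functions are infinitely differentiable.

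Fix integers $R,t\ge1$ and a height $h\in(0,1/2]$. Take $R$ complete $K$-ary trees, with vertices at depths $0,\dots,t-1$. Assign pairwise disjoint open dyadic cubes $I_v\subset[0,1]^{d_0}$ to the vertices. The cubes of the roots have equal size and total volume $\lambda$. A state is \emph{at $v$} if its first block lies in $I_v$, and we view $\phi_{I_v}$ as a function of that block.

At a vertex of depth less than $t-1$, action $a$ maps the first block to the cube of the $a$-th child by dilation and translation. Every other state-action pair leads to the origin. Each tree has $K^t$ \emph{exits}, namely the pairs $(v,a)$ with $v$ at depth $t-1$.

The unknown parameter is $z=(z_1,\dots,z_R)$, where $z_i$ is either $0$ or an exit of tree $i$. At a selected exit $(v,a)$ the mean reward is $h\phi_{I_v}$, and elsewhere it is zero. Rewards are deterministic if $\kappa=0$ and take the values $\pm1$ if $\kappa=2$. Backward induction gives
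\begin{equation}\label{forest}
V_z^*=\sum_{v\text{ on a path to a selected exit}}h\,\gamma^{\,t-1-\operatorname{depth}(v)}\,\phi_{I_v},
\end{equation}
and each $Q_z^*(\cdot,a)$ is a subsum of \eqref{forest}.

\begin{lemma}\label{test}
Suppose that $n\le RK^th^{-\kappa}/128$. For every algorithm making $n$ calls, the largest expected $L_1$ error over $z$ is at least $c\lambda h\gamma^t$. The same bound holds for the policy loss. If $R=1$, the largest expected error in any seminorm $\|\cdot\|_*$ is at least $c\min_{z\ne0}\|V_z^*\|_*$.
\end{lemma}
\begin{proof}
Draw the $z_i$ independently, equal to $0$ with probability $1/2$ and otherwise uniform over the exits. Let $n_i$ be the number of calls at exits of tree $i$. Then $\sum_i\E[n_i\mid z_i=0]\le2n$.

Fix $i$ and the other coordinates of $z$. For an exit $u$ of tree $i$, let $\Delta_u$ be the total variation distance between the laws of the run under $z_i=0$ and under $z_i=u$. Write $\E_0,\E_u$ for the two expectations and $n(u)$ for the number of calls at $u$. We have
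\begin{equation}\label{tv}
\Delta_u^2\le h^\kappa\,\E_0n(u).
\end{equation}
For $\kappa=0$ this holds because the two runs agree until $u$ is called. For $\kappa=2$, each call at $u$ contributes at most $-\frac12\log(1-h^2)\le h^2$ to the relative entropy, and Pinsker's inequality applies. Averaging over $i$, $u$ and the other coordinates shows that the mean of $\Delta_u^2$ is at most $2nh^\kappa/(RK^t)\le1/64$. So the mean of $\Delta_u$ is at most $1/8$.

For any seminorm, the triangle inequality gives the two-point bound
\begin{equation}\label{two}
\E_0\|\hat V-V^*\|_*+\E_u\|\hat V-V^*\|_*\ge(1-\Delta_u)\,\|V^*_{z_i=u}-V^*_{z_i=0}\|_* .
\end{equation}
Averaging proves the assertion for $R=1$. For general $R$, take the $L_1$ norm over the states at root $i$. The last norm in \eqref{two} is then $h\gamma^{t-1}\|\phi\|_{L_1}\lambda/R$. Averaging and summing over $i$ proves the $L_1$ bound.

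Finally, let $\pi_u$ be the probability that the output policy follows the path to $u$, averaged over the starting states at root $i$ with weight proportional to the bump there. Then $\sum_u\pi_u=1$ and $\E_u\pi_u\le\E_0\pi_u+\Delta_u$. So the mean of $\E_u\pi_u$ is at most $K^{-t}+1/8\le5/8$. When $z_i=u$, the loss integrated over root $i$ is $(1-\pi_u)h\gamma^{t-1}\|\phi\|_{L_1}\lambda/R$. The loss is nonnegative at every state, so summing over $i$ completes the proof.
\end{proof}

\begin{theorem}\label{lower}
Let $\sigma>0$. Then
\[
\Risk_n^q\ge c\,n^{-\alpha(\max\{q,\beta,w_0\})},\qquad \Risk_n^{\rm pol}\ge c\,n^{-\alpha(\max\{\beta,w_0\})},\qquad \Risk_n^{\rm pt}\ge c\,n^{-\alpha(\beta)} .
\]
Hence all the exponents in Theorem~\ref{upper} are exact.
\end{theorem}
\begin{proof}
In this proof $N$ is a power of $2^{d_0}$, and $n$ is large.

First take many shallow trees. Let $t=1$, use all $R=N$ cubes of volume $1/N$ as roots, and put $h=c_0N^{-\rho}$. By (F1), $V_z^*$ and $Q_z^*(\cdot,a)$ belong to $\B$. Lemma~\ref{test} applies with $N\asymp n^{1/(1+\kappa\rho)}$. It bounds $\Risk_n^q$ and $\Risk_n^{\rm pol}$ below by $cN^{-\rho}\asymp n^{-\alpha(w_0)}$.

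Next take one deep tree, with root cube $(0,1/2)^{d_0}$. Let $N$ be the smallest admissible number with $N\ge2K^t$. There are fewer than $K^t$ other vertices, and we place them in cubes of volume $1/N$ outside the root. Put $h=c_0(1-\gamma)N^{-\sigma}$. The heights in \eqref{forest} sum to at most $c_0N^{-\sigma}$, so (F1) again gives membership in $\B$. Lemma~\ref{test} applies with $K^t\asymp N\asymp n^{1/(1+\kappa\sigma)}$. Since $\gamma^t=K^{-t/\beta}$,
\[
h\gamma^t\asymp N^{-\sigma-1/\beta}\asymp n^{-\alpha(\beta)} .
\]
This bounds all three errors below; for $\Risk_n^{\rm pt}$ we use evaluation at a maximum of the root bump. In addition, the deepest bump in \eqref{forest} shows that $\|V_z^*\|_{L_q}\ge chN^{-1/q}\asymp n^{-\alpha(q)}$ for $z\ne0$. Hence $\Risk_n^q\ge cn^{-\alpha(q)}$. Since $\alpha$ is decreasing, the largest of these bounds is the one asserted.
\end{proof}

When $\sigma\le0$, entire search trees can be hidden in sets of negligible volume. The best method is then to search separately from each interpolation node.

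\begin{theorem}\label{rough}
Let $b=1$, $\kappa=0$, $0<s\le d/p$ and $q\le p$. Then $\Risk_n^q\asymp n^{-s/(d+\beta s)}$.
\end{theorem}
\begin{proof}
Let $N$ be a power of $2^d$, and let $t$ be the smallest integer with $\gamma^{t-1}\le N^{-\rho}$. Then $K^t\asymp N^{\beta\rho}$.

For the lower bound, use all but one of the cubes of volume $1/N$ as roots. Place the other vertices in disjoint proper dyadic subcubes of the remaining cube, no two of the same size. Put $h=c_0$. On the level of the roots, the heights in \eqref{forest} have $\ell_p$ norm at most $c_0N^{1/p-\rho}$. Every other level carries at most one bump, of height at most $c_0$. Since $\sigma\le0$, (F1) applies. Lemma~\ref{test} gives $\Risk_n^q\ge cN^{-\rho}$ with $N^{1+\beta\rho}\asymp n$.

For the upper bound, shift the grid $\{0,\frac1{2k},\dots,\frac{k-1}{2k}\}^d$ by a uniform vector in $(0,1/2)^d$, and rescale it to each cube $I$ of volume $1/N$. At every resulting point $y$, compute $\T^t0(y)$, which is within $H\gamma^t$ of $V^*(y)$. This takes $O(NK^t)$ calls. Let $\hat V$ interpolate these values on each cube. The interpolation operators are bounded uniformly in the shift. So, for any polynomial $F$ of degree less than $k$,
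\[
\|\hat V-V^*\|_{L_p(I)}^p\le C\|V^*-F\|_{L_p(I)}^p+C|I|\sum_y|V^*(y)-F(y)|^p+C|I|\gamma^{tp},
\]
where the sum is over the points in $I$. Each $y$ has density at most $2^d/|I|$, so the expectation of the middle term is at most $C\|V^*-F\|^p_{L_p(I)}$. Summing over $I$ and using (F2) gives $\E\|\hat V-V^*\|_{L_p}\le CN^{-\rho}$. Taking $N^{1+\beta\rho}\asymp n$ finishes the proof.
\end{proof}

Our last result measures the benefit of adaptivity. An algorithm has a \emph{fixed design} if it chooses all its calls, possibly at random, before seeing any answer. Its subsequent computation is unrestricted.

\begin{theorem}\label{fixed}
Suppose that $H>b$, which always holds for $b=1$, and put $\sigma_+=\max\{\sigma,0\}$. Every fixed design algorithm with $n$ calls satisfies
\[
\sup_{V^*\in\B}\E\|\hat V-V^*\|_{L_1(S)}\ge c\,n^{-\sigma_+/(b+\kappa\sigma_+)} .
\]
\end{theorem}
\begin{proof}
Partition $S$ into $N^b$ products of dyadic cubes of volume $1/N$. Some product $I=I_1\times\dots\times I_b$ receives at most $n/N^b$ calls in expectation. Write $x^{(i)}$ for the $i$-th block of $x$, and put
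\[
f(x)=h\Big(H-b+\sum_{i=1}^b\phi_{I_i}(x^{(i)})\Big),\qquad h=c_1N^{-\sigma_+}.
\]
If $c_1\le1/2$ is small enough, then $f\in\B$ by (F1) and the convexity of $\B$.

The function $f$ is positive and has maximum $hH$. Outside $I$ at least one bump vanishes, so there $f\le h(H-1)=\gamma hH$. Fix a segment from a minimizer of $f$ to a maximizer. For $x\notin I$, let $y(x)$ be the first point of this segment with $f(y(x))=f(x)/\gamma$. It exists by continuity, and it depends measurably on $x$.

Define an MDP in which all actions have the same effect. A state $x\notin I$ moves to $y(x)$ with mean reward zero. A state $x\in I$ stays in place with mean reward $(1-\gamma)f(x)\le h$. As before, rewards are deterministic or take the values $\pm1$. Then $\T f=f$, so $V^*=f$. The MDP with the same transitions and all mean rewards zero has $V^*=0$.

The two simulators differ only on $I$. As in \eqref{tv}, the squared total variation distance between the runs is at most $h^\kappa n/N^b$. This is at most $1/4$ for a suitable $N\asymp n^{1/(b+\kappa\sigma_+)}$. Since $\|f\|_{L_1}\ge(H-b)h$, the two-point bound \eqref{two} gives the result.
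\end{proof}

\section{Discussion}
We first return to the setting of Li and Zhu \cite{LZ}, where $b=1$ and $p=q=2$. For deterministic systems, the table lists the exponent of the $L_2$ error in the number of calls.
\begin{center}
\begin{tabular}{lcc}
\toprule
Regime & Adaptive (exact) & Fixed design (at most)\\
\midrule
$s>d/2$ and $K\gamma^2\le1$ & $s/d$ & $s/d-1/2$\\
$s>d/2$ and $K\gamma^2>1$ & $s/d-1/2+1/\beta$ & $s/d-1/2$\\
$s\le d/2$ & $s/(d+\beta s)$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The compression exponent $s/d$ is a learning exponent only in the first row, and the learning exponent jumps at $s=d/2$. For the parameters of the Cartpole experiment in \cite{LZ}, $K=2$ and $\gamma=0.8$, we have $\beta\approx3.1$. The worst-case exponent is then about $s/d-0.18$ when $s>d/2$. This does not contradict the estimate in \cite{LZ}, which counts retained coefficients. The loss is the cost of finding them.

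Adaptivity matters most for mixed smoothness, where $b=d$ and $\sigma=s-1/p$. For $\sigma>0$, the exponents of Theorem~\ref{upper} do not depend on $d$. Once $1/(1-\gamma)>d$, however, Theorem~\ref{fixed} limits every fixed design to $\sigma/(d+\kappa\sigma)$, even for sums of univariate functions. So one-step Bellman updates on a predetermined sparse grid cannot inherit the approximation rate of that grid from the regularity of $V^*$ alone.

For the value of a single state in a deterministic system, the exact exponent is $\sigma+1/\beta$ when $\sigma>0$. Uniform approximation from point values has exponent $\sigma$, and tree search alone has exponent $1/\beta$ \cite{HM}. The two exponents add, and no other combination of search and approximation does better.

Several ingredients come from earlier work. Refinement by influence was proposed by Munos and Moore \cite{MM}. Partitions adapted to an arbitrary measure go back to Birman and Solomyak \cite{BiS}, and the calculation in Lemma~\ref{stable} follows the analysis of wavelet thresholding \cite{DJKP}. Lemma~\ref{contract} is in the spirit of Munos's $L_p$ analysis of value iteration \cite{M07}. Lookahead has been combined with regression, and used to offset an expansive fit, in \cite{SXX,WLLS}. Trees with a hidden rewarding leaf are standard in lower bounds \cite{KMN,HM,DKWY}. The proof of Theorem~\ref{fixed} adapts Zanette's idea of directing transitions toward an unsampled region \cite{Za}. It is also related to the difficulty of discretizing the uniform norm on hyperbolic crosses \cite{KT}. To our knowledge, the exact exponents, and the identification of $L_\beta$ as the norm that determines them, are new.

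The results have limits. They concern exponents for fixed $K$ and $\gamma$, and the constants and the factor $n^{o(1)}$ can be very large for long horizons. IMSA needs a simulator. The lower bounds use irregular dynamics, so faster rates may hold when the dynamics are also smooth. For stochastic systems, we have not determined the exponent when $\sigma\le0$, or the exponent at a single state when $\beta<w_0$.

\section{Conclusion}
We have found the minimax exponent of value function approximation over continuous Besov classes when regularity of the value function is the only structural assumption. An error at depth $t$ is discounted by $\gamma^t$, while the agent can steer toward any of $K^t$ locations. These effects balance in $L_\beta$. A multiscale scheme that is accurate in this norm along its own influence measures attains the optimal exponent, and embedded search trees show that no algorithm can improve on it.

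\end{document}
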